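\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Orthogonal Rank-One Matrix Pursuit Recovers Low Rank Matrices\\ from a Nearly Linear Number of Random Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
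\maketitle

\begin{abstract}
In this paper, we prove that the rank-one matrix pursuit algorithms of Wang, Lai, Lu, Fan, Davulcu and Ye predict the unobserved entries of a low rank matrix. Their completion theory controls only the fit to the observed entries. Let an $n\times n$ matrix of fixed rank be observed at about $d$ random positions per row, with noise of variance $\zeta^2$. For every $A$, once $d$ exceeds a suitable power of $\log n$, a constant number of iterations of orthogonal rank-one matrix pursuit gives root-mean-square error $O(\zeta/\sqrt d+d^{-A})$ over the whole matrix, when the entries are normalized to have unit mean square. The first term is statistically optimal, and the second can be made smaller than any power of $1/d$. The error is also small entrywise. No resampling, trimming or bound on the condition number is needed. We assume a quadratic form of incoherence that holds in the usual random factor models. We prove similar guarantees for the economic algorithm and, at growing rank, for the forward algorithm. The key idea is to confine the whole trajectory near a subspace of bounded dimension in which every vector is incoherent. This replaces leave-one-out arguments and requires no stability of the singular vectors.
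\end{abstract}

\noindent\textbf{Key words.} Low rank, matrix completion, matching pursuit, recovery guarantee, incoherence, moment method

\section{Introduction}

Low rank matrix completion asks for an estimate of a matrix $Y\in\R^{n\times n}$ from its entries on a set $\Omega$ of positions. It is usually written as
\begin{equation}\label{eq:problem}
\min_X\ \rank(X)\qquad\text{subject to}\qquad P_\Omega(X)=P_\Omega(Y),
\end{equation}
where $P_\Omega$ sets the entries outside $\Omega$ to zero. One of the simplest methods for \eqref{eq:problem} is the orthogonal rank-one matrix pursuit (OR1MP) of Wang et al.\ \cite{Wang}. Each iteration takes the top singular vector pair of the observed residual as a new rank-one basis matrix and refits the weights. The same paper gives an economic version (EOR1MP) and a forward version (FR1MP), and reports good predictions on images and rating data. We ask whether these algorithms provably recover the entries that they have not seen.

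\subsection{Related Works}

Wang et al.\ prove that the observed residual decreases at least like $(1-1/n)^{k/2}$. This holds for every $Y$ and every $\Omega$, so it carries no information about the unobserved entries. For matrix sensing, \cite[Section 5]{Wang} bounds the true error by a multiple of the same quantity under a restricted isometry property (RIP). That bound applies only for $k\le n$, where $(1-1/n)^{k/2}\ge1/2$.

For vectors, Zhang \cite{Zhang} showed that orthogonal matching pursuit recovers sparse signals under the RIP. For matrices, the recovery guarantees of the greedy methods in \cite{Lee,Shalev,Khanna,Axiotis} assume the RIP or restricted strong convexity. Both fail for $P_\Omega$, which annihilates some rank-one matrices. These methods also re-estimate or discard earlier basis matrices, which rank-one matrix pursuit never does.

Other algorithms are well understood under random sampling. Trace norm minimization is exact for incoherent matrices \cite{CR,CT}, and the optimal sample size has recently been reached \cite{Hariri,Yan}. One truncated singular value decomposition gives relative error $O(d^{-1/2})$ at fixed rank and coherence, where $d$ is the number of observations per row \cite{KMO}. To go further, an iterative method must be shown to keep its iterates incoherent. The available arguments have two limitations.
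\begin{itemize}
\item Some change the algorithm by using fresh samples, smoothing or deleting rows \cite{HW,JN,Kelner}. The closest to our setting is that of Kelner et al.\ \cite{Kelner}, who add low rank approximations of the residual, with fresh samples and row deletion, and let the rank grow geometrically.
\item Leave-one-out arguments \cite{Ma,Ding,Cai} compare the run with a run on slightly different data, so they need a stable iteration. Rank-one matrix pursuit offers no such stability. After the first few iterations its residual consists of sampling errors, and nothing separates the two largest singular values.
\end{itemize}

In this paper, we make no attempt to follow the trajectory. We construct from the data a subspace of bounded dimension, spanned by polynomials indexed by trees, and show that \emph{every} vector in it is incoherent. We then show that the basis matrices stay very close to this subspace, however ties are broken. Instability inside the subspace does no harm, and the linear rate of \cite{Wang} holds for the true error, with $n$ replaced by a constant.

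Several ingredients have precedents. Tree polynomials are used to analyze message passing and other first order methods in \cite{BLM,JP}, and the near orthogonality of injective tree sums is central to \cite{JP}. Entrywise bounds on powers of the sampling error appear in \cite{CT,JN}. Our moment bound adapts the walk encoding of F\"uredi and Koml\'os \cite{FK}. What is new is the use of the whole span of these polynomials to confine an unstable algorithm.

Our main results are the following. To our knowledge, they are the first recovery guarantees for these algorithms in matrix completion.
\begin{itemize}
\item At fixed rank, OR1MP attains the optimal noise level up to a constant factor, plus a relative error $O(d^{-A})$, in a number of iterations independent of $n$ (Theorem~\ref{thm:orth}). Without noise, relative error $\varepsilon$ therefore needs only $n\max\{\mathrm{polylog}(n),\varepsilon^{-\gamma}\}$ entries, for any fixed $\gamma>0$.
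\item EOR1MP has a similar guarantee in $O(\log d)$ iterations (Theorem~\ref{thm:econ}).
\item FR1MP needs only $O_A(r)$ iterations at rank $r$, and its sample size is polynomial in $r$ and the coherence (Theorem~\ref{thm:forward}).
\item Without noise, EOR1MP and FR1MP need no stopping rule: the interpolating matrices to which they converge are also accurate (Theorem~\ref{thm:limit}).
\end{itemize}
We do not prove exact recovery, and our sample sizes are larger than those known for trace norm minimization.

\subsection{Notations and Organization}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm, the trace norm and the largest absolute entry are $\|\cdot\|_F$, $\|\cdot\|_\tr$ and $\|\cdot\|_\infty$. The entrywise product is $\circ$, and $\one$ is the all-ones vector. For a subspace $\cU$, let $\cU\circ\cU=\spn\{x\circ y:x,y\in\cU\}$. Given the sampling rate $p$, put
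\[
\langle B,B'\rangle_p=p^{-1}\langle P_\Omega B,B'\rangle,\qquad \|B\|_p^2=\langle B,B\rangle_p,\qquad \cN(B)=p^{-1}P_\Omega B-B .
\]

Section 2 recalls the algorithms and states the model. Sections 3, 4 and 5 treat OR1MP, EOR1MP and FR1MP in turn. Section 6 considers runs without a stopping rule, and Section 7 concludes. The appendix constructs the tree spaces.

\section{Rank-One Matrix Pursuit under Random Sampling}

Let $n\ge3$, and let $Y\in\R^{n\times n}$ be a fixed matrix of rank $r\ge1$. Each position belongs to $\Omega$ independently with probability $p\le1/2$, and $d=np$. We observe $P_\Omega(Y+Z)$. The entries of $Z$ are independent of each other and of $\Omega$, with mean zero and variance $\zeta^2\ge0$.

Let $\cU_0$ and $\cV_0$ be the column space and the row space of $Y$. If $\zeta>0$, we adjoin $\one$ to both. The following assumption is in force throughout.

\begin{assumption}\label{ass}
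Every $x$ in $\cU_0\circ\cU_0$ or in $\cV_0\circ\cV_0$ satisfies $\sqrt n\,\|x\|_\infty\le\mu\|x\|$. With $L=\mu\log n$, the noise satisfies $|Z_{ij}|\le L\zeta$.
\end{assumption}

Since $\|x\circ x\|\le\|x\|_\infty\|x\|$, the same inequality holds on $\cU_0$ and $\cV_0$, which is the usual incoherence condition. Each of the four spaces has dimension at most $\mu^2$, because the diagonal entries of its orthogonal projector are at most $\mu^2/n$. In particular $r\le\mu^2$. Gaussian noise is covered by conditioning on the very likely event $\|Z\|_\infty\le L\zeta/2$.

\begin{remark}
If $r=1$ and $\zeta=0$, the assumption follows from the usual incoherence condition with the constant squared, because $\|x\circ x\|\ge\|x\|^2/\sqrt n$.

For higher rank, let $Y=UBV^T$, where $B\in\R^{r\times r}$ is arbitrary and each of $U$, $V$ has independent, identically distributed rows. A vector in $\cU_0\circ\cU_0$ then lists the values of a polynomial of degree at most two at the rows of $U$. Take an orthonormal basis of these polynomials for the row distribution. Its empirical Gram matrix tends to the identity. Hence, with probability tending to one, $\mu=O(1)$ for any fixed bounded distribution. For Gaussian rows and $r^4=o(n)$, the Hermite basis gives $\mu=O(r\log n)$. This includes the random orthogonal model of \cite{CR}.
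\end{remark}

Algorithm~\ref{alg} lists the three methods of \cite{Wang}, with the exact line search weight in FR1MP. The factor $p^{-1}$ does not affect the iterates. We stop by thresholding the top singular value, which each iteration computes anyway.

\begin{algorithm}[ht]
\caption{Rank-One Matrix Pursuit \cite{Wang}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $P_\Omega(Y+Z)$ and a threshold $\tau>0$.
\STATE \textbf{Initialize:} $\hat Y_0=0$.
\FOR{$k=1,2,\dots$}
\STATE \textbf{Step 1}: Let $\sigma_k$ be the largest singular value of $R_k=p^{-1}P_\Omega(Y+Z-\hat Y_{k-1})$. If $\sigma_k\le\tau$, stop.
\STATE \textbf{Step 2}: Take any pair $(u_k,v_k)$ of unit singular vectors for $\sigma_k$, and put $M_k=u_kv_k^T$.
\STATE \textbf{Step 3}: Let $\hat Y_k$ minimize $\|Y+Z-X\|_p$ over $X$ in
\[
\spn\{M_1,\dots,M_k\}\ \text{(OR1MP)},\quad \spn\{\hat Y_{k-1},M_k\}\ \text{(EOR1MP)},\quad \hat Y_{k-1}+\R M_k\ \text{(FR1MP)}.
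\]
\ENDFOR
\STATE \textbf{Output:} $\hat Y=\hat Y_{k-1}$.
\end{algorithmic}
\end{algorithm}

Write $\hat Y_k=\sum_{i\le k}\theta_i^kM_i$. Let $E_k=Y-\hat Y_{k-1}$ be the true error, and let $\Xi=p^{-1}P_\Omega Z$. Then
\[
R_k=E_k+N_k,\qquad\text{where}\quad N_k=\cN(E_k)+\Xi .
\]
We measure progress by $F(E)=\|E+Z\|_p^2-\|Z\|_p^2$ and $F_k=F(E_k)$. For every matrix $B$,
\begin{equation}\label{eq:F}
F_k=\|E_k\|_F^2+\langle E_k,\cN(E_k)+2\Xi\rangle,\qquad F(E_k-B)=F_k-2\langle R_k,B\rangle+\|B\|_p^2 .
\end{equation}

\section{Recovery Analysis of the Orthogonal Algorithm}

In this section, we show that OR1MP recovers $Y$ in a bounded number of iterations.

\begin{theorem}\label{thm:orth}
For every $r\ge1$ and $A\ge1$ there is a constant $C=C(r,A)$ such that, if $d\ge L^C$, the following holds with probability at least $1-n^{-10}$. For every
\[
\tau\ \ge\ d^{-A}\|Y\|_F+C\zeta\sqrt{n/p},
\]
OR1MP stops within $C$ iterations, and
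\begin{equation}\label{eq:main}
\|\hat Y-Y\|_F\le C\tau,\qquad \|\hat Y-Y\|_\infty\le L^C\tau/n .
\end{equation}
\end{theorem}

The proof needs one probabilistic statement and four deterministic properties. The probabilistic statement is proved in the appendix. Given subspaces $\cU_t$ and $\cV_t$, we write $\cM_t=\spn\{xy^T:x\in\cU_t,\ y\in\cV_t\}$. Norms $\|\cdot\|_\star$ on $\cU_\infty$ and $\cV_\infty$ extend to $\cM_\infty$ by
\[
\|E\|_\star=\inf\Big\{\sum_j\|x_j\|_\star\|y_j\|_\star:\ E=\sum_jx_jy_j^T\Big\}.
\]

\begin{proposition}[tree spaces]\label{prop:tree}
Let $s\ge1$ be an integer, and put
\[
\Lambda=L^{20\cdot9^s},\qquad \eta=\Lambda/\sqrt d,\qquad \nu=4000\,\zeta\sqrt{n/p}.
\]
Suppose that $d\ge\Lambda^8$ and that $n$ exceeds an absolute constant. With probability at least $1-n^{-10}$, there are subspaces $\cU_0\subseteq\cU_1\subseteq\dots\subseteq\cU_\infty$ and $\cV_0\subseteq\cV_1\subseteq\dots\subseteq\cV_\infty$ of $\R^n$, and norms $\|\cdot\|_\star$ on $\cU_\infty$ and $\cV_\infty$, for which the following statements and their transposes hold.
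\begin{enumerate}
\item[(T1)] $\dim\cU_s\le(3r+3)^{3^s}$.
\item[(T2)] $\|x\|\le\|x\|_\star$ on $\cU_\infty$, with equality on $\cU_s$. Also $n\|E\|_\infty\le\Lambda\|E\|_\star$ on $\cM_\infty$.
\item[(T3)] If $0\le t\le\infty$ and $E\in\cM_t$, then $\cN(E)$ and $\Xi$ map $\cV_t$ into $\cU_{t+1}$.
\item[(T4)] If $E\in\cM_\infty$, then $\cN(E)$ has norm at most $\eta\|E\|_\star$ and $\Xi$ has norm at most $\nu$. This holds both for the spectral norm and for the operator norm from $(\cV_\infty,\|\cdot\|_\star)$ to $(\cU_\infty,\|\cdot\|_\star)$.
\end{enumerate}
\end{proposition}

From now on we work on this event, and $\dist$ denotes distance in $\|\cdot\|_\star$. By (T2), $\|E\|_\tr\le\|E\|_\star$, with equality on $\cM_s$. Also $\eta\le d^{-3/8}$. Since $L\ge\log3>1$, a hypothesis $d\ge L^C$ with large $C$ makes both $d$ and $n$ as large as we need.

Let $\tau\ge d^{-A}\|Y\|_F$. Let $K\ge1$ be at least $\min\{\dim\cU_s,\rank E_l\}$ for every error $E_l$ under consideration, and assume that
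\begin{equation}\label{eq:beta}
\beta:=4K\eta+\nu/\tau\le\frac1{100K}.
\end{equation}
We call $E_l$ \emph{confined} if $E_l\in\cM_\infty$ and $\dist(E_l,\cM_s)\le\tau$. We call iteration $l$ \emph{regular} if $E_l$ is confined and $\sigma_l>\tau$. The first error $E_1=Y\in\cM_0$ is confined.

The next three properties apply to all three algorithms. The first says that a confined error produces an incoherent basis matrix.

\begin{property}\label{p:step}
Let $E_l$ be confined, and let $\bar\sigma=\max\{\sigma_l,\tau\}$. Then $\|E_l\|_\star\le4K\bar\sigma$, and $N_l$ has norm at most $4K\eta\bar\sigma+\nu\le\beta\bar\sigma$ in both senses of (T4). If iteration $l$ is regular, then $u_l\in\cU_\infty$, $v_l\in\cV_\infty$, and
\[
\|u_l\|_\star\le4,\qquad\|v_l\|_\star\le4,\qquad \big|\|M_l\|_p^2-1\big|\le16\eta .
\]
\end{property}

\begin{proof}
We drop the index $l$. Write $E=E'+E''$ with $E'\in\cM_s$ and $\|E''\|_\star\le\tau$. One of $E$ and $E'$ has rank at most $K$, so $\|E'\|_\star=\|E'\|_\tr\le K(\|E\|+\tau)$. Moreover $\|E\|\le\sigma+\eta\|E\|_\star+\nu$. Therefore $(1-K\eta)\|E\|_\star\le K(\sigma+\nu+2\tau)$, which gives $\|E\|_\star\le4K\bar\sigma$. The bound on $N$ follows from (T4).

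Now let $\sigma>\tau$. Let $P$ and $P'$ project onto the orthogonal complements of $\cU_\infty$ and $\cV_\infty$. By (T3), $\sigma Pu=PRv=PNP'v$, so $\|Pu\|\le\beta\|P'v\|$. Likewise $\|P'v\|\le\beta\|Pu\|$. Hence both vanish.

Since $E'v\in\cU_s$, we have $\|Ev\|_\star\le\|E'v\|+\tau\le\|E\|+2\tau\le(3+\beta)\sigma$. The equation $\sigma u=Ev+Nv$ then gives $\|u\|_\star\le3+\beta+\beta\|v\|_\star$. Together with its transpose, this bounds both norms by $(3+\beta)/(1-\beta)\le4$. Finally, $|\|M\|_p^2-1|=|\langle M,\cN(M)\rangle|\le16\eta$.
\end{proof}

The second property is the linear convergence argument of \cite{Wang}, with $n$ replaced by a multiple of $K$.

\begin{property}\label{p:decay}
Let iterations $1,\dots,k$ be regular. Then $F_1\le2\|Y\|_F^2$, and for $l\le k$,
\[
\big|F_l-\|E_l\|_F^2\big|\le8K\beta\sigma_l^2,\qquad \tfrac12\sigma_l^2\le F_l\le5K\sigma_l^2,\qquad F_{l+1}\le F_l-\tfrac12\sigma_l^2 .
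\]
Consequently $\sigma_l^2\le2F_1e^{-(l-1)/(10K)}$, and in particular $\sigma_l\le2\|Y\|_F$.
\end{property}

\begin{proof}
The first displayed inequality follows from \eqref{eq:F}, (T4) and $\|E_l\|_\tr\le\|E_l\|_\star\le4K\sigma_l$. We also have
\[
(1-\beta)^2\sigma_l^2\le\|E_l\|_F^2\le\|E_l\|\,\|E_l\|_\tr\le4K(1+\beta)\sigma_l^2 .
\]
With \eqref{eq:beta}, this gives the bounds on $F_l$ and $F_1$. Each algorithm does at least as well as a line search along $M_l$, which lowers $F$ by $\sigma_l^2/\|M_l\|_p^2\ge\sigma_l^2/2\ge F_l/(10K)$.
\end{proof}

The third property is the heart of the proof. It involves the weights only through the following notion. We say that iterations $1,\dots,k$ have \emph{amplification} $(\Gamma,w)$, where $\Gamma\ge1$ and $1\le w_1\le\dots\le w_k$, if for every $l\le k$:
\begin{enumerate}
\item[(A1)] $\sum_{i\le l}|\theta_i^l|/\sigma_i\le\Gamma$;
\item[(A2)] $\sigma_lu_l\in\cU_0+\sum_{i\le l}\gamma_{li}N_iv_i$ for some scalars with $\sum_i|\gamma_{li}|w_i\le\Gamma w_l$, and $\sigma_lv_l$ has a representation of the same kind in terms of $\cV_0$ and the vectors $N_i^Tu_i$.
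\end{enumerate}

\begin{property}[confinement]\label{p:confine}
Let iterations $1,\dots,k$ be regular with amplification $(\Gamma,w)$, and put $G=100K\Gamma^2$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $G\eta\le1/2$ and $w_kG\,\big((G\eta)^s\|Y\|_F+\nu\big)\le\tau$;
\item[(ii)] $w_kG\,(G\beta)^s\|Y\|_F\le\tau$.
\end{enumerate}
Then $E_{k+1}$ is confined, and $\dist(M_l,\cM_s)\le1/\Gamma$ for all $l\le k$.
\end{property}

\begin{proof}
We argue by recursion on the level $t$, treating all iterations at once. Define
\[
\lambda_t=\max_{i\le k}\ w_i^{-1}\max\{\dist(N_iv_i,\cU_t),\ \dist(N_i^Tu_i,\cV_t)\}.
\]
By Properties \ref{p:step} and \ref{p:decay}, $\lambda_0\le8\beta\|Y\|_F\le\|Y\|_F$.

Let $u_l'\in\cU_t$ and $v_l'\in\cV_t$ be nearest to $u_l$ and $v_l$. By (A2), and by comparison with the zero vector, both distances are at most $\min\{4,\Gamma w_l\lambda_t/\sigma_l\}$. In particular $\|u_l'\|_\star,\|v_l'\|_\star\le8$. Using (A1) for the second inequality, we get
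\begin{equation}\label{eq:dist}
\dist(M_l,\cM_t)\le12\Gamma w_l\lambda_t/\sigma_l,\qquad \dist(E_{l+1},\cM_t)\le12\Gamma^2w_l\lambda_t .
\end{equation}

Let $E_i'\in\cM_t$ be nearest to $E_i$. By (T3), the vector $(\cN(E_i')+\Xi)v_i'$ lies in $\cU_{t+1}$. It differs from $N_iv_i$ by
\[
\cN(E_i)(v_i-v_i')+\cN(E_i-E_i')v_i'+\Xi(v_i-v_i').
\]
By (T4), the $\star$-norms of the three terms are at most $4K\eta\Gamma w_i\lambda_t$, $96\eta\Gamma^2w_i\lambda_t$ and $\nu\min\{4,\Gamma w_i\lambda_t/\tau\}$. The transposed estimate is the same. Thus
\[
\lambda_{t+1}\le G\eta\lambda_t+\nu\min\{4,\Gamma\lambda_t/\tau\}.
\]
If $G\eta\le1/2$, this gives $\lambda_s\le(G\eta)^s\|Y\|_F+8\nu$. In any case it gives $\lambda_s\le(G\beta)^s\|Y\|_F$. So either hypothesis implies $12\Gamma^2w_k\lambda_s\le\tau$, and \eqref{eq:dist} with $t=s$ yields both conclusions.
\end{proof}

The last property bounds the amplification of OR1MP.

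\begin{property}\label{p:orth}
Let iterations $1,\dots,k$ of OR1MP be regular, where $k\le k_0$ and $32k_02^{k_0}\eta\le1$. Then every $B=\sum_{j\le k}b_jM_j$ satisfies
\begin{equation}\label{eq:indep}
\sum_j|b_j|\le2^k\|B\|_\tr .
\end{equation}
Moreover, these iterations have amplification $(\Gamma,w)$ with $w_l=1$ and $\Gamma=(1+k_0^22^{k_0+1})^{k_0}$.
\end{property}

\begin{proof}
The normal equations give $\langle R_i,M_j\rangle=0$ for $j<i$. Also $\langle R_i,M_i\rangle=\sigma_i$, and $|\langle R_i,M_j\rangle|\le\sigma_i$ for $j>i$. Since $|\langle R_i,B\rangle|\le\sigma_i\|B\|_\tr$, we obtain $|b_i|\le\|B\|_\tr+\sum_{j>i}|b_j|$. This proves \eqref{eq:indep}. It follows that $\|B\|_\star\le16\cdot2^k\|B\|_\tr$. As $\rank B\le k$,
\[
\|B\|_p^2\ge\|B\|_F^2-\eta\|B\|_\star\|B\|_\tr\ge\|B\|_\tr^2/(2k).
\]

Take $B=\hat Y_l-\hat Y_{i-1}$ with $i\le l\le k$, so that $b_i=\theta_i^l$. Then
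\[
\|B\|_p^2=\langle R_i-R_{l+1},B\rangle=\langle R_i,B\rangle\le\sigma_i\|B\|_\tr .
\]
Hence $\|B\|_\tr\le2k\sigma_i$ and $|\theta_i^l|\le k2^{k+1}\sigma_i$. So the sum in (A1) is at most $\Gamma_0=k_0^22^{k_0+1}$. Finally,
\[
\sigma_lu_l=R_lv_l=Yv_l+N_lv_l-\sum_{i<l}\frac{\theta_i^{l-1}}{\sigma_i}\langle v_i,v_l\rangle\,\sigma_iu_i .
\]
By induction on $l$, this identity and its transpose give (A2) with $\sum_i|\gamma_{li}|\le(1+\Gamma_0)^{l-1}$.
\end{proof}

These properties combine to give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Take $s=\lceil4A\rceil+4$, $K=(3r+3)^{3^s}$ and $k_0=K^2+1$. Take $\Gamma$ from Property~\ref{p:orth}, and let $G=100K\Gamma^2$. These numbers depend only on $r$ and $A$. For large $C$, Proposition~\ref{prop:tree} applies, \eqref{eq:beta} and the condition on $\eta$ in Property~\ref{p:orth} hold, and
\begin{equation}\label{eq:choice}
G\eta\le d^{-1/4},\qquad 2G\le d,\qquad 2G\nu\le\tau .
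\end{equation}
These inequalities imply hypothesis (i) of Property~\ref{p:confine} with $w_k=1$. By induction, either the algorithm stops at some $k\le k_0$ with $E_k$ confined, or its first $k_0$ iterations are regular.

In the second case, there are $M_l'\in\cM_s$ with $\|M_l-M_l'\|_\tr\le1/\Gamma<2^{-k_0}$ for all $l\le k_0$. Since $\dim\cM_s\le K^2<k_0$, there is a nontrivial relation $\sum_lb_lM_l'=0$. Then $\|\sum_lb_lM_l\|_\tr<2^{-k_0}\sum_l|b_l|$, contrary to \eqref{eq:indep}.

So the first case occurs. Property~\ref{p:step} gives $\|E_k\|_\star\le4K\tau$, and (T2) gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The noise term has the best possible order. Let $Y=x\one^T$, and let the entries of $x$ and $Z$ be independent $N(0,\zeta^2)$ variables. Given $d_i$ observations in row $i$, the posterior variance of $x_i$ is $\zeta^2/(1+d_i)$. By Jensen's inequality, every estimator has $\E\|\hat Y-Y\|_F^2\ge n^2\zeta^2/(1+d)$, which is of order $\zeta^2n/p$.
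\end{remark}

\begin{remark}
If $\zeta=0$, Property~\ref{p:decay} shows that $p^{-1}\|P_\Omega E_l\|_F^2=(1\pm d^{-1/4})\|E_l\|_F^2$ at every iteration before the stop. Thus $P_\Omega$ is a near isometry along the trajectory, and the observed residual measures the true error.
\end{remark}

\section{Recovery Analysis of the Economic Algorithm}

EOR1MP refits only two weights, so its storage on $\Omega$ does not grow with the number of iterations. It still recovers $Y$, with a slightly larger noise term.

\begin{theorem}\label{thm:econ}
For every $r\ge1$ and $A\ge1$ there is a constant $C=C(r,A)$ such that, if $d\ge L^C$, the following holds with probability at least $1-n^{-10}$. For every
\[
\tau\ \ge\ d^{-A}\|Y\|_F+d^{1/A}\zeta\sqrt{n/p},
\]
EOR1MP stops within $C\log d$ iterations, and \eqref{eq:main} holds.
\end{theorem}

We may assume $A\ge3$, since the statement gets stronger as $A$ grows. Take $s=\lceil32A^2r\rceil$ and $K=(3r+3)^{3^s}$. In this section, constants in $O(\cdot)$ depend only on $r$ and $A$, and $C$ is large. Then $\beta=O(d^{-1/A})$, so \eqref{eq:beta} holds.

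We first make the update explicit. The normal equations give $\langle R_l,\hat Y_{l-1}\rangle=0$. Put $b_1=0$ and $b_l=\langle M_l,\hat Y_{l-1}\rangle_p/\|\hat Y_{l-1}\|_p^2$ for $l\ge2$. Let
\[
J_l=M_l-b_l\hat Y_{l-1},\qquad c_l=\|J_l\|_p^{-2},\qquad a_l=1-c_l\sigma_lb_l .
\]
Since $\langle R_l,J_l\rangle=\sigma_l$, the least squares step adds $c_l\sigma_lJ_l$. That is,
\begin{equation}\label{eq:econ}
\hat Y_l=a_l\hat Y_{l-1}+c_l\sigma_lM_l,\qquad F_l-F_{l+1}=c_l\sigma_l^2 .
\end{equation}
Substituting $\sigma_lM_l=R_lv_lv_l^T$ gives
\begin{equation}\label{eq:rec}
E_{l+1}=(1-a_l)Y+E_l(a_lI-c_lv_lv_l^T)-c_l(N_lv_l)v_l^T .
\end{equation}
The transposed recursion follows from $\sigma_lM_l=u_lu_l^TR_l$.

\begin{property}\label{p:coef}
Let iterations $1,\dots,k$ be regular. Then $k=O(\log d)$, and for $l\le k$,
\[
1-16\eta\le c_l=O(1),\qquad |a_l-1|=O(e^{-l/(20K)}).
\]
\end{property}

\begin{proof}
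Property~\ref{p:decay} gives the bound on $k$, and also $\sigma_l=O(\sigma_1e^{-l/(20K)})$. For $l\ge2$, \eqref{eq:F} gives $\|\hat Y_{l-1}\|_p^2=F_1-F_l\ge\sigma_1^2/2$. Moreover $\langle M_l,\hat Y_{l-1}\rangle_p=\langle M_l,R_1-R_l\rangle$. Hence
\begin{equation}\label{eq:b}
|b_l|\le2(\sigma_1+\sigma_l)/\sigma_1^2 .
\end{equation}
Since $\|\hat Y_{l-1}\|_\star\le\|E_1\|_\star+\|E_l\|_\star=O(\sigma_1)$, we get $\|J_l\|_\star=O(1)$. Therefore
\[
\sigma_l=\langle E_l+N_l,J_l\rangle\le4K\sigma_l\|J_l\|_F+O(\beta)\sigma_l .
\]
So $\|J_l\|_F\ge1/(5K)$. As $\|J_l\|_p^2\ge\|J_l\|_F^2-O(\eta)$, we obtain $c_l=O(1)$. The lower bound on $c_l$ follows from $\|J_l\|_p\le\|M_l\|_p$. Finally, $|a_l-1|=c_l\sigma_l|b_l|=O(\sigma_l/\sigma_1)$.
\end{proof}

A step with $c_l>2$ can magnify earlier sampling errors. We record this effect in the weights
\[
w_l=\prod_{j<l}\max\{1,c_j-1\}.
\]

\begin{property}\label{p:amp}
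Regular iterations $1,\dots,k$ have amplification $(\Gamma,w)$ with $\Gamma=O(\log d)$.
\end{property}

\begin{proof}
By Property~\ref{p:coef}, $\prod_{j\le k}(1+|a_j-1|)=O(1)$. Since $\theta_i^l=c_i\sigma_i\prod_{i<j\le l}a_j$, the sum in (A1) is $O(k)$. Let $Q_j=a_jI-c_jv_jv_j^T$, so that $\|Q_j\|\le(1+|a_j-1|)\max\{1,c_j-1\}$. Unrolling \eqref{eq:rec} in $\sigma_lu_l=E_lv_l+N_lv_l$ gives the representation in (A2), with
\[
\gamma_{ll}=1,\qquad \gamma_{li}=-c_iv_i^TQ_{i+1}\cdots Q_{l-1}v_l=O(w_l/w_i)\quad(i<l).
\]
The transposed recursion treats $v_l$ in the same way.
\end{proof}

It remains to bound $w_k$ by a power of $d$. The exponent must not depend on $K$, since $K$ grows with $s$.

\begin{property}\label{p:w}
If iterations $1,\dots,k$ are regular, then $w_k=O(d^{2A(r+6)})$.
\end{property}

\begin{proof}
Let $\Pi$ project onto the orthogonal complement of the column space of $Y$, and put
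\[
\Psi_l=(1+1/K)F_l-\|\Pi E_l\|_F^2 .
\]
By Property~\ref{p:decay}, $\Psi_l=F_l/K+\|(I-\Pi)E_l\|_F^2+O(\beta)\sigma_l^2$. The matrix $(I-\Pi)E_l$ has rank at most $r$ and spectral norm at most $(1+\beta)\sigma_l$. Hence
\begin{equation}\label{eq:psi}
\sigma_l^2/(3K)\le\Psi_l\le(r+6)\sigma_l^2\qquad(l\le k).
\end{equation}
Applying $\Pi$ to \eqref{eq:rec}, we find
\[
\|\Pi E_{l+1}\|_F^2=\|\Pi E_l\|_F^2-c_l(2-c_l)\|\Pi E_lv_l\|^2+O(|a_l-1|+\beta)\sigma_l^2 .
\]
By Property~\ref{p:coef}, there is $l_0=O(1)$ such that the last term is at most $\sigma_l^2/(2K)$ in absolute value for $l\ge l_0$. For $l_0\le l<k$, \eqref{eq:econ} then gives
\[
\Psi_l-\Psi_{l+1}\ge(1+1/K)c_l\sigma_l^2-c_l(2-c_l)\|\Pi E_lv_l\|^2-\sigma_l^2/(2K).
\]
The right side is nonnegative, because $c_l\ge1-16\eta$, $c_l(2-c_l)\le1$ and $\|E_l\|\le(1+\beta)\sigma_l$. If $c_l>2$, it is at least $c_l\sigma_l^2\ge c_l\Psi_l/(r+6)$, so that $\Psi_{l+1}\le e^{-c_l/(r+6)}\Psi_l$. In both cases,
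\[
\max\{1,c_l-1\}\le(\Psi_l/\Psi_{l+1})^{r+6}.
\]
The product over $l_0\le l<k$ telescopes, and the earlier factors contribute $O(1)$. The claim follows from \eqref{eq:psi} and $d^{-A}\|Y\|_F\le\sigma_l\le2\|Y\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:econ}]
Let iterations $1,\dots,k$ be regular. By Properties \ref{p:amp} and \ref{p:w}, $G=O(\log^2d)$, $G\beta\le d^{-1/(2A)}$ and $w_kG\le d^{2A(r+6)+1}$. Hence
\[
w_kG(G\beta)^s\le d^{2A(r+6)+1-16Ar}\le d^{-A}.
\]
So hypothesis (ii) of Property~\ref{p:confine} holds, and $E_{k+1}$ is confined. By Property~\ref{p:coef}, the algorithm stops within $O(\log d)$ iterations with a confined error. Property~\ref{p:step} and (T2) give \eqref{eq:main}.
\end{proof}

\section{An Extension to Growing Rank}

For FR1MP, the rank may grow polynomially with $d$, and the dependence on $A$ is explicit.

\begin{theorem}\label{thm:forward}
There is an absolute constant $C$ such that, for all $r\ge1$, $A\ge1$ and $d\ge L^{C^A}$, the following holds with probability at least $1-n^{-10}$. For every
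\[
\tau\ \ge\ d^{-A}\|Y\|_F+C^Ar^3\zeta\sqrt{n/p},
\]
FR1MP stops within $C^Ar$ iterations, and
\[
\|\hat Y-Y\|\le2\tau,\qquad\|\hat Y-Y\|_F\le C^A\sqrt r\,\tau,\qquad\|\hat Y-Y\|_\infty\le L^{C^A}\tau/n .
\]
\end{theorem}

Here \eqref{eq:econ} and \eqref{eq:rec} hold with $a_l=1$ and $c_l=\|M_l\|_p^{-2}$. At a regular iteration, $|c_l-1|\le32\eta$. Each such iteration removes one singular value of the error and creates a few much smaller ones. To count the iterations we use Rotfel'd's inequality (see \cite{Thompson}): if $f:[0,\infty)\to[0,\infty)$ is concave with $f(0)=0$, and $\Phi(B)$ is the sum of $f$ over the singular values of $B$, then $\Phi(B+B')\le\Phi(B)+\Phi(B')$.

\begin{property}\label{p:count}
Suppose that $32K\eta\le d^{-1/4}\le1/20$. If iterations $1,\dots,k$ of FR1MP are regular, then $k\le2r\cdot20^{4A}$.
\end{property}

\begin{proof}
Let $q=4\log20/\log d\le1$ and $f(x)=\min\{x/\tau,(x/\tau)^q\}$. Fix a regular iteration $l$, and put
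\[
E^\perp=(I-u_lu_l^T)E_l(I-v_lv_l^T),\qquad B=N_l-(I-u_lu_l^T)N_l(I-v_lv_l^T).
\]
Then $\rank B\le2$ and $\|B\|\le2\|N_l\|\le d^{-1/4}\sigma_l+2\nu$. Since $(u_l,v_l)$ is a singular pair of $E_l+N_l$,
\[
E_l+B=\sigma_lM_l+E^\perp,\qquad E_{l+1}=E^\perp-B+(1-c_l)\sigma_lM_l .
\]
The first identity gives $f(\sigma_l)+\Phi(E^\perp)\le\Phi(E_l)+\Phi(B)$. With the second, we obtain
\[
\Phi(E_{l+1})\le\Phi(E_l)-f(\sigma_l)+5f(d^{-1/4}\sigma_l)+4f(2\nu).
\]
Now $f(\sigma_l)\ge1$, $f(d^{-1/4}\sigma_l)\le f(\sigma_l)/20$ and $f(2\nu)\le1/50$. So $\Phi$ drops by at least $1/2$ at each iteration. It starts at $\Phi(Y)\le rd^{Aq}=r\,20^{4A}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
Take $s=\lceil4A\rceil+4$, $k_0=\lceil2r\,20^{4A}\rceil$, $K=r+k_0$ and $\Gamma=2k_0$. Then $\rank E_l\le K$ for $l\le k_0+1$. Also $G=100K\Gamma^2\le C_0^Ar^3$ for an absolute constant $C_0$. Since $r\le\mu^2$, we have $G\le\Lambda$ for large $n$. So for large $C$, Proposition~\ref{prop:tree} applies, and \eqref{eq:beta}, \eqref{eq:choice} and the hypothesis of Property~\ref{p:count} hold.

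Let iterations $1,\dots,k$ be regular, with $k\le k_0+1$. Then $k\le k_0$ by Property~\ref{p:count}. Since $0<c_j\le2$, each $I-c_jv_jv_j^T$ is a contraction. Unrolling \eqref{eq:rec} as in Property~\ref{p:amp} gives amplification $(\Gamma,w)$ with $w_l=1$. By Property~\ref{p:confine}(i), $E_{k+1}$ is confined.

Hence the algorithm stops by iteration $k_0+1$, with a confined error $E$ of rank at most $K$. Property~\ref{p:step} gives $\|E\|\le(1+\beta)\tau$ and $\|E\|_\star\le4K\tau$. The three bounds follow from these, the rank bound and (T2).
\end{proof}

\begin{remark}
Let $\zeta=0$. If $d\ge L^{C^2}$, we may take $A=\log(\log d/\log L)/\log C$. The relative error is then at most $d^{-c\log(\log d/\log L)}$ for an absolute constant $c>0$. In particular, if $\mu$ is polylogarithmic in $n$, any fixed inverse polynomial accuracy is reached from $n^{1+O(1/\log\log n)}$ entries.
\end{remark}

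\section{Effect of Running without a Stopping Rule}

After the threshold is passed, the basis matrices may cease to be incoherent. For two of the algorithms this costs little, because the remaining weights are small.

\begin{theorem}\label{thm:limit}
Let $\zeta=0$. Run EOR1MP or FR1MP without a threshold, leaving the estimate unchanged if the residual vanishes. On the event of Theorem~\ref{thm:econ} or Theorem~\ref{thm:forward}, respectively, and for large enough $C$, the iterates converge to a matrix that agrees with $Y$ on $\Omega$. If $k$ is the stopping index for $\tau=d^{-A}\|Y\|_F$, then
\[
\|\hat Y_l-Y\|_F\le d^{1-A}\|Y\|_F\qquad\text{for all }l\ge k-1 .
\]
\end{theorem}

\begin{proof}
Now $F_l=\|E_l\|_p^2$. As in \cite{Wang}, $\sigma_l\ge\|R_l\|_F/\sqrt n=\sqrt{F_l/d}$ and $F_{l+1}\le F_l-p\sigma_l^2\le(1-1/n)F_l$. So $F_l\to0$.

Put $\theta_l=c_l\sigma_l$. By \eqref{eq:econ}, $\theta_l\sigma_l=F_l-F_{l+1}$, and hence $\theta_l\le2\sqrt d\,(\sqrt{F_l}-\sqrt{F_{l+1}})$. Also $F_k=\langle E_k,R_k\rangle\le4K\tau^2$. Therefore
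\[
\sum_{l\ge k}\theta_l\le4\sqrt{Kd}\,\tau,\qquad \sum_{l\ge k}\theta_l\sigma_l\le4K\tau^2 .
\]
For FR1MP, it follows that the iterates converge, with errors at most $4K\tau+4\sqrt{Kd}\,\tau\le d\tau$.

For EOR1MP, Property~\ref{p:step} gives $\sigma_1\ge\|Y\|_F/(2\sqrt r)>\tau$. The proof of \eqref{eq:b} uses only the regularity of the first iteration, so \eqref{eq:b} holds for all $l$. Thus
\[
\sum_{l\ge k}|a_l-1|=\sum_{l\ge k}\theta_l|b_l|=O(\sqrt d\,\tau/\|Y\|_F),
\]
which is at most $1$. From $\|\hat Y_l\|_F\le(1+|a_l-1|)\|\hat Y_{l-1}\|_F+\theta_l$ we get $\|\hat Y_l\|_F=O(\|Y\|_F)$. Hence $\sum_{l\ge k}\|\hat Y_l-\hat Y_{l-1}\|_F=O(\sqrt d\,\tau)$. Again the iterates converge, with errors at most $d\tau$.
\end{proof}

\section{Conclusion}

We have shown that rank-one matrix pursuit completes low rank matrices from a nearly linear number of random entries. At fixed rank, OR1MP reaches the optimal noise level in a bounded number of iterations, up to an additional error that can be made smaller than any power of $1/d$. The confinement property uses little about the weights, and it may apply to other spectral algorithms that are not stable.

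Several questions remain. Our constants are very large, so the theorems describe scaling and give no practical sample sizes. The analysis assumes exact top singular vectors, and it treats OR1MP and EOR1MP only at fixed rank. We do not know whether the usual incoherence condition suffices beyond the noiseless rank-one case, and we prove no lower bound on the noiseless error.

\appendix
\section{Construction of the Tree Spaces}

We prove Proposition~\ref{prop:tree}. Throughout, $n$ and hence $L$ exceed any absolute constant that we need. Put
\[
h=2\lceil10\log n\rceil,\qquad D_t=(3^t-1)/2,\qquad D=D_s .
\]
The hypothesis gives $n\ge d\ge L^{640D^2}$, so $D\le L$. Let $\delta_{ij}$ be the indicator of $\Omega$, and define
\[
W^0_{ij}=\frac{\delta_{ij}-p}{\sqrt{d(1-p)}},\qquad W^1_{ij}=\frac{\delta_{ij}Z_{ij}}{\zeta\sqrt d}.
\]
We omit $W^1$ if $\zeta=0$. Then
\begin{equation}\label{eq:W}
\cN(E)=\sqrt{n(1-p)/p}\;W^0\circ E,\qquad \Xi=\zeta\sqrt{n/p}\;W^1 .
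\end{equation}
The entries are centered, have variance $1/n$, and are bounded by $\xi=L/\sqrt d$, where $1/n\le\xi^2\le1$. Entries at different positions are independent, and $\E W^0_{ij}W^1_{ij}=0$. A product of $m\ge2$ entries at one position has expectation at most $\xi^{m-2}/n$ in absolute value.

We use the following bound of Bandeira and van Handel \cite[Corollary 3.12 and Remark 3.13]{BvH}. Let a symmetric $n'\times n'$ matrix have independent centered entries on and above the diagonal, bounded by $\xi$, with the variances in each row summing to at most $1$. Then its norm exceeds $4+t$ with probability at most $n'e^{-ct^2/\xi^2}$, where $c>0$ is absolute. Applying this to the symmetric dilations gives
\begin{equation}\label{eq:norm}
\|W^0\|\le5,\qquad\|W^1\|\le5,
\end{equation}
except with probability $2n^{-20}$.

Fix bases of $\cU_0\circ\cU_0$ and $\cV_0\circ\cV_0$ that are orthonormal for $n^{-1}\langle\cdot,\cdot\rangle$ and that contain $\one$ if $\zeta>0$. We call their elements row and column \emph{labels}. Each label $q$ has $\|q\|_\infty\le\mu$, and each side has at most $\min\{\mu^2,(r+1)^2\}$ labels. Also fix orthonormal bases of $\cU_0$ and $\cV_0$, containing $\one/\sqrt n$ if $\zeta>0$. We denote their elements by $a$ and $b$, respectively.

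A \emph{tree} $T$ is a rooted tree whose levels alternate between rows and columns. Each edge has a type, $0$ or $1$. Each vertex $g$ other than the root has a label $q_g$ from its side. We identify isomorphic trees and write $|T|$ for the number of edges. A map $\phi$ from the vertices to row and column indices sends each edge to a position of the matrix. Define $f_T\in\R^n$ by
\[
f_T(i)=\sum_{\phi:\ \phi(\mathrm{root})=i}\ \prod_{\text{edges }\epsilon}W^{\mathrm{type}(\epsilon)}_{\phi(\epsilon)}\ \prod_{g\ne\mathrm{root}}q_g(\phi(g)).
\]
The tree with no edges gives $\one$. Merging the roots of $T$ and $T'$ gives $f_T\circ f_{T'}$. Attaching a new root above the root of $T$ gives $W(q\circ f_T)$, where $W$ is $W^0$, $W^1$ or the transpose of one of them.

Call a non-root vertex \emph{plain} if it has exactly one child and its label is $\one$. Let $S(T)$ count the non-root vertices that are not plain, and put
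\[
\omega_T=4000^{|T|}L^{4S(T)}.
\]
Plain vertices cost only a constant factor. This is why $\nu$ contains no logarithm.

\begin{property}\label{p:upper}
Outside an event of probability $2n^{-19}$, \eqref{eq:norm} implies $\|f_T\|_\infty\le\omega_T$ for all trees $T$.
\end{property}

\begin{proof}
Let $\ell=\lceil\log n\rceil$. First suppose that $1\le|T|\le2\ell$, and write $S=S(T)$. We claim that for even $j\le h$,
\begin{equation}\label{eq:moment}
\big(\E f_T(i)^j\big)^{1/j}\le2\cdot4^{|T|}(j|T|\mu)^S .
\end{equation}
The power $f_T(i)^j$ is a sum over maps $\phi$ of the tree formed by merging $j$ copies of $T$ at the root. This tree has $m=j|T|$ edges. A map contributes to the expectation only if every position that it uses is used at least twice. Group the maps by their \emph{pattern}, the partition of the vertices according to their images. Suppose that the image has $\alpha+1$ vertices and $\alpha'\ge\alpha$ positions, and put $z=m-2\alpha\ge0$. The pattern contributes at most
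\[
\mu^{jS}n^{\alpha}n^{-\alpha'}\xi^{m-2\alpha'}\le\mu^{jS}\xi^z .
\]

To count the patterns, split the tree into $jS$ downward paths with plain interior vertices. Walk along these paths, parents first, jumping from the end of each to the start of the next. A step is \emph{new} if it reaches an unvisited image vertex, and its position then becomes \emph{open}. A step along an open position is \emph{closing}, and the position then ceases to be open. There are $\alpha$ new steps, $\alpha$ closing steps and $z$ other steps. Call a closing step \emph{ambiguous} if it starts at a vertex that meets at least two open positions.

The open positions form a forest. Count its components that contain an edge but do not contain the current vertex. This count is zero at the start and at the end. New steps and unambiguous closing steps leave it unchanged. An ambiguous step raises it by one. A jump, or one of the $z$ other steps, lowers it by at most one. So there are at most $z+jS$ ambiguous steps.

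A pattern is determined by the kind of each step, among four kinds, and by the destinations of the ambiguous and other steps. Hence there are at most $4^mm^{2z+jS}$ patterns for a given $z$. Since $m^2\xi\le1/2$, summing over $z$ gives $\E f_T(i)^j\le2\cdot4^m(m\mu)^{jS}$. This proves \eqref{eq:moment}.

On each side there are at most $16^t\mu^{2S}$ trees with $|T|=t$ and $S(T)=S$. By Markov's inequality, $|f_T(i)|$ exceeds $e\,64^t\mu^{2S}$ times the bound \eqref{eq:moment} for $j=h$ with probability at most $n^{-20}64^{-t}\mu^{-2S}$. We sum over $S\le t$, over $t$, and over the $2n$ root indices. Outside an event of probability $2n^{-19}$, we get
\[
\|f_T\|_\infty\le1400^{|T|}L^{4S(T)}\qquad\text{whenever }|T|\le2\ell .
\]

For $|T|\ge\ell$, we prove the stronger bound $\|f_T\|\le\omega_T$ by induction. If $|T|\le2\ell$, it follows from the last display and $\sqrt n\le e^{|T|}$. Let $|T|>2\ell$. If the root has several children, then $f_T=f_{T'}\circ f_{T''}$ for smaller trees with $|T'|\ge\ell$, and
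\[
\|f_T\|\le\|f_{T'}\|\,\|f_{T''}\|_\infty\le\omega_{T'}\omega_{T''}=\omega_T .
\]
Otherwise $f_T=W(q\circ f_{T'})$, and \eqref{eq:norm} gives $\|f_T\|\le5\|q\|_\infty\omega_{T'}\le\omega_T$.
\end{proof}

Next we show that small trees cannot nearly cancel each other. This passes incoherence from the individual trees to their whole span.

\begin{property}\label{p:lower}
With probability at least $1-n^{-19}$, every combination $x=\sum_a\sum_{|T|\le D}c_{a,T}\,a\circ f_T$ of row-rooted trees satisfies
\[
\sum_{a,T}|c_{a,T}|\le2L^{23D^2}\|x\|,
\]
and the same holds for column-rooted trees.
\end{property}

\begin{proof}
There are at most $2\mu^2(8\mu^2)^D\le L^{5D}$ pairs $(a,T)$. For deterministic coefficients, let $\|c\|_1=\sum|c_{a,T}|$ and $[x]=(\E\|x\|^2)^{1/2}$.

\emph{Step 1: the bound in expectation.} Let $\tilde f_T$ be the part of $f_T$ that comes from injective maps, where row and column indices count as distinct. The proof of \eqref{eq:moment} bounds each term in absolute value, so it also applies to $\tilde f_T$. With $j=2$ it gives $[a\circ f_T]\le L^{3D}$ and $[a\circ\tilde f_T]\le L^{3D}$.

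Let $|T'|\le|T|=t$. A term of $\E f_{T'}(i)\tilde f_T(i)$ vanishes unless the map of $T'$ uses each of the $t$ positions of $T$ exactly once, with the same type. This forces $|T'|=t$. The two maps then differ by an isomorphism $\pi$ that preserves the root and the types. Each $\pi$ contributes
\[
n^{-t}\sum_{\phi\text{ injective},\ \phi(\mathrm{root})=i}\ \prod_{g\ne\mathrm{root}}q_g(\phi(g))\,q'_{\pi g}(\phi(g)).
\]
Dropping injectivity changes this by at most $(t+1)^2\mu^{2t}/n$. The unrestricted average is $1$ if $\pi$ preserves the labels, and $0$ otherwise. There are at most $t!$ isomorphisms. Hence $\E\langle a'\circ f_{T'},a\circ\tilde f_T\rangle$ is zero if $|T'|<t$. If $|T'|=t$, it is within $L^{6D}/n$ of $|\mathrm{Aut}(T)|$ when $(a',T')=(a,T)$, and within $L^{6D}/n$ of zero otherwise.

Suppose that $x$ involves only trees with at most $t$ edges. Choose $(a,T)$ with $|T|=t$ to maximize $|c_{a,T}|$. Then
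\[
\tfrac12|c_{a,T}|\le|\E\langle x,a\circ\tilde f_T\rangle|\le L^{3D}[x].
\]
So the coefficients of the trees with $t$ edges have absolute sum at most $2L^{8D}[x]$. Deleting these terms leaves a combination $x'$ with $[x']\le L^{12D}[x]$. Repeating this for $t=D,\dots,0$, we get
\begin{equation}\label{eq:mean}
\|c\|_1\le L^{23D^2}[x].
\end{equation}

\emph{Step 2: concentration.} The inner product $H=\langle a\circ f_T,a'\circ f_{T'}\rangle$ is $1/n$ times a sum of monomials in $W^0$ and $W^1$. There is one monomial for each map of the merged tree, with the root index now free, and the coefficients are at most $\mu^{2D+2}$.

Expand $\E(H-\E H)^h$ over $h$-tuples of maps. A term vanishes if one of its maps shares no position with the others. In every other term, the union of the images has at most $h/2$ components. If it has $\alpha'$ positions, it therefore has at most $\alpha'+h/2$ vertices. The expectation of any monomial is at most $n^{-1}$ per distinct position in absolute value. So the expected product of the $h$ centered monomials is at most $2^hn^{-\alpha'}$. There are at most $(h(2D+1))^{h(2D+1)}$ patterns. Thus
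\[
\big(\E(H-\E H)^h\big)^{1/h}\le2n^{-1/2}\mu^{2D+2}\big(h(2D+1)\big)^{2D+1}.
\]
There are at most $2L^{10D}\le n$ such inner products on the two sides. By Markov's inequality, with probability at least $1-n^{-19}$ they all satisfy $|H-\E H|\le n^{-1/2}L^{14D}$. On this event, for all coefficients at once, \eqref{eq:mean} gives
\[
\big|\|x\|^2-[x]^2\big|\le n^{-1/2}L^{14D}\|c\|_1^2\le\tfrac12[x]^2 .
\]
So $[x]\le2\|x\|$, and \eqref{eq:mean} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
We work on the event where \eqref{eq:norm} and the conclusions of Properties \ref{p:upper} and \ref{p:lower} hold. It has probability at least $1-n^{-10}$. Let
\[
\cU_t=\spn\{a\circ f_T:\ T\text{ row-rooted},\ |T|\le D_t\},\qquad \cU_\infty=\bigcup_t\cU_t,
\]
and define $\cV_t$ in the same way. Counting the spanning vectors gives
\[
\dim\cU_s\le2(r+1)\big(8(r+1)^2\big)^{D}\le(3r+3)^{3^s},
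\]
which is (T1).

We build the norm in three stages, in the same way on both sides. First let
\[
|x|=\mu\,\inf\Big\{\sum|c_{a,T}|\,\omega_T:\ x=\sum c_{a,T}\,a\circ f_T\Big\},
\]
where the sums are finite. Property~\ref{p:upper} gives $\sqrt n\|x\|_\infty\le|x|$. Property~\ref{p:lower} gives $|x|\le L^{30D^2}\|x\|$ on $\cU_s$.

Let $x=a\circ f_T$, $y=b\circ f_{T'}$ and $v=b'\circ f_{T''}$. Expand $n\,b\circ b'=\sum_q\kappa_qq$ in the labels. Then $\sum_q\kappa_q^2=n\|b\circ b'\|^2\le\mu^2$, so $\sum_q|\kappa_q|\le\mu^2$. Moreover,
\[
(W^0\circ xy^T)v=x\circ W^0(y\circ v)=n^{-1}\sum_q\kappa_q\,a\circ f_{T_q}.
\]
Here $T_q$ is obtained by merging the roots of $T'$ and $T''$, giving the merged vertex the label $q$, and joining it to the root of $T$ by an edge of type $0$. It has $|T|+|T'|+|T''|+1$ edges. Since $D_{t+1}=3D_t+1$, this proves (T3) for $\cN(E)$. Also $\omega_{T_q}\le L^5\omega_T\omega_{T'}\omega_{T''}$. By trilinearity and \eqref{eq:W},
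\begin{equation}\label{eq:tri}
|\cN(xy^T)v|\le L^5d^{-1/2}\,|x|\,|y|\,|v|\qquad(x\in\cU_\infty,\ y,v\in\cV_\infty).
\end{equation}

Second, suppose that $\zeta>0$. Let $W^{[m]}$ be the alternating product of $m$ factors $W^1$ and $(W^1)^T$, starting on the appropriate side. The vector $\sqrt n\,b$ is a combination of labels whose coefficients have absolute sum at most $\mu$. So for $m\ge1$, $W^{[m]}(b\circ f_T)$ is a combination of vectors $n^{-1/2}\one\circ f_{T'}$ with the same coefficients. Each $T'$ consists of $T$ and a path of $m$ edges above its root, with plain interior vertices. The case $m=1$ proves (T3) for $\Xi$. We also get $|W^{[m]}v|\le L^5\,4000^m|v|$. Define
\[
|x|_+=\sup_{m\ge0}4000^{-m}|W^{[m]}x| .
\]
Then $|x|\le|x|_+\le L^5|x|$ and $|W^1v|_+\le4000|v|_+$. If $\zeta=0$, put $|x|_+=|x|$.

Finally, let $\Lambda_0=L^{35D^2}$ and
\[
\|x\|_\star=\max\{\|x\|,\ |x|_+/\Lambda_0\}.
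\]
This norm equals $\|x\|$ on $\cU_s$, and $\sqrt n\|x\|_\infty\le|x|\le\Lambda_0\|x\|_\star$ on $\cU_\infty$. Since $L^{10}\Lambda_0^2\le\Lambda$, (T2) follows.

The two bounds on $\Xi$ in (T4) follow from \eqref{eq:W}, \eqref{eq:norm} and $|W^1v|_+\le4000|v|_+$. For $\cN$, the identity $W^0\circ xy^T=\mathrm{diag}(x)W^0\mathrm{diag}(y)$ and \eqref{eq:tri} give
\[
\|\cN(xy^T)\|\le\frac{5\Lambda_0^2}{\sqrt d}\|x\|_\star\|y\|_\star,\qquad \frac{|\cN(xy^T)v|_+}{\Lambda_0}\le\frac{L^{10}\Lambda_0^2}{\sqrt d}\|x\|_\star\|y\|_\star\|v\|_\star .
\]
Both constants are at most $\eta$. Summing over a decomposition of $E$ into rank-one matrices proves (T4).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Axiotis} K. Axiotis and M. Sviridenko, \emph{Local search algorithms for rank-constrained convex optimization}, ICLR, 2021.
\bibitem{BvH} A. S. Bandeira and R. van Handel, \emph{Sharp nonasymptotic bounds on the norm of random matrices with independent entries}, Ann. Probab., 44 (2016), pp. 2479--2506.
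\bibitem{BLM} M. Bayati, M. Lelarge, and A. Montanari, \emph{Universality in polytope phase transitions and message passing algorithms}, Ann. Appl. Probab., 25 (2015), pp. 753--822.
\bibitem{Cai} J.-F. Cai, X. Lu, and J. You, \emph{Near-optimal nonconvex matrix completion}, arXiv:2609.17048, 2026.
\bibitem{CR} E. J. Cand\`es and B. Recht, \emph{Exact matrix completion via convex optimization}, Found. Comput. Math., 9 (2009), pp. 717--772.
\bibitem{CT} E. J. Cand\`es and T. Tao, \emph{The power of convex relaxation: Near-optimal matrix completion}, IEEE Trans. Inform. Theory, 56 (2010), pp. 2053--2080.
\bibitem{Ding} L. Ding and Y. Chen, \emph{Leave-one-out approach for matrix completion: Primal and dual analysis}, IEEE Trans. Inform. Theory, 66 (2020), pp. 7274--7301.
\bibitem{FK} Z. F\"uredi and J. Koml\'os, \emph{The eigenvalues of random symmetric matrices}, Combinatorica, 1 (1981), pp. 233--241.
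\bibitem{HW} M. Hardt and M. Wootters, \emph{Fast matrix completion without the condition number}, COLT, 2014.
\bibitem{Hariri} E. Hariri, \emph{Optimal matrix completion}, arXiv:2611.40571, 2026.
\bibitem{JN} P. Jain and P. Netrapalli, \emph{Fast exact matrix completion with finite samples}, COLT, 2015.
\bibitem{JP} C. Jones and L. Pesenti, \emph{Fourier analysis of iterative algorithms}, arXiv:2404.07881, 2024.
\bibitem{Kelner} J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, \emph{Matrix completion in almost-verification time}, FOCS, 2023; arXiv:2308.03661.
\bibitem{KMO} R. H. Keshavan, A. Montanari, and S. Oh, \emph{Matrix completion from a few entries}, IEEE Trans. Inform. Theory, 56 (2010), pp. 2980--2998.
\bibitem{Khanna} R. Khanna, E. Elenberg, A. G. Dimakis, and S. Negahban, \emph{On approximation guarantees for greedy low rank optimization}, arXiv:1703.02721, 2017.
\bibitem{Lee} K. Lee and Y. Bresler, \emph{ADMiRA: Atomic decomposition for minimum rank approximation}, IEEE Trans. Inform. Theory, 56 (2010), pp. 4402--4416.
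\bibitem{Ma} C. Ma, K. Wang, Y. Chi, and Y. Chen, \emph{Implicit regularization in nonconvex statistical estimation}, Found. Comput. Math., 20 (2020), pp. 451--632.
\bibitem{Shalev} S. Shalev-Shwartz, A. Gonen, and O. Shamir, \emph{Large-scale convex minimization with a low-rank constraint}, ICML, 2011.
\bibitem{Thompson} R. C. Thompson, \emph{Convex and concave functions of singular values of matrix sums}, Pacific J. Math., 66 (1976), pp. 285--290.
\bibitem{Wang} Z. Wang, M.-J. Lai, Z. Lu, W. Fan, H. Davulcu, and J. Ye, \emph{Orthogonal rank-one matrix pursuit for low rank matrix completion}, SIAM J. Sci. Comput., 37 (2015), pp. A488--A514; arXiv:1404.1377.
\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, \emph{Achieving order-optimal matrix completion via nuclear norm minimization}, arXiv:2612.05894, 2026.
\bibitem{Zhang} T. Zhang, \emph{Sparse recovery with orthogonal matching pursuit under RIP}, IEEE Trans. Inform. Theory, 57 (2011), pp. 6215--6221.
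\end{thebibliography}

\end{document}
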